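# Degree-Bounded Vertex-Connectivity Network Design with a Small Loss in Connectivity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the vertex-connectivity SURVIVABLE NETWORK DESIGN problem with degree constraints, on undirected graphs without edge costs. Each pair $s,t$ asks for $r_{st}$ internally disjoint paths, and each vertex $v$ has a degree bound $B_v$. Lau, Naor, Salavatipour and Singh showed that the degrees are very hard to approximate. We ask whether this remains true if the bounds are large compared with the maximum requirement $r$, or if a small fraction of the paths may be given up. We show that the two relaxations together remove the hardness, and that neither does so alone.

Given a feasible instance and $\varepsilon\in(0,1]$, our randomized polynomial time algorithm gives every demand pair more than $(1-\varepsilon)r_{st}$ paths, with degrees at most $O(\varepsilon^{-1}\log^3 n)B_v+O(r\log n)$. For fixed $\varepsilon$, this is a polylogarithmic bicriteria approximation for minimizing the maximum degree, however large the requirements are. With no loss in connectivity, it violates the bounds by a factor $O(r\log^3 n)$, compared with the known $O(r^3\log n)$.

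We prove two complementary results, assuming $NP\not\subseteq DTIME(n^{\mathrm{polylog}(n)})$. Fix $c,\delta>0$. If no path may be lost, the maximum degree cannot be approximated within $2^{\log^{1-\delta}n}$, even when the optimum is at least $r^c$. If the bounds are only required to be at least $r^{1-\delta}$, the problem is hard even when degrees and connectivity may both be off by that factor. Thus the exponent of $r$ in our additive term is optimal.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Discrete Mathematics]: Graph Theory.

**General Terms:** Algorithms, Theory.

**Keywords:** Network design, Vertex connectivity, Bounded degree, Randomized rounding, Hardness of approximation.

## 1. INTRODUCTION

A survivable network needs many disjoint paths, but each of its vertices can support only a limited number of links. Lau, Naor, Salavatipour and Singh [14] showed that the difficulty of reconciling these needs depends on what may fail. Against edge failures, every requirement can be met with degrees at most $2B_v+3$. Against vertex failures, even degrees $2^{\log^{1-\delta}n}B_v$ are hard to achieve, and this holds when all edges are free.

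The negative result leaves two questions unanswered. First, it concerns a purely multiplicative violation, while the positive results for edge failures have an additive term. This matters for the most basic degree objective. A vertex that needs $r$ paths has degree at least $r$, so an additive error of order $r$ is harmless when we minimize the maximum degree. Second, the result insists on every last path, whereas a designer who asks for a hundred paths may well accept ninety-nine.

We therefore ask: *does the hardness survive when the degree bounds are large, or when a few paths may be lost?* It survives each relaxation separately, in a strong form. It disappears when both are allowed, and the transition occurs when the bounds become linear in the maximum requirement.

### 1.1 Previous Work

Fürer and Raghavachari [6] find a Steiner tree whose maximum degree is within one of optimal. For general edge-connectivity requirements, the bound $2B_v+3$ of [14] was followed by the additive bound $B_v+O(r)$ of Lau and Singh [15]. Both of these algorithms also approximate the cost within a factor of 2.

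For vertex connectivity, Kortsarz, Krauthgamer and Lee [11] proved that the cost is hard to approximate, and the degree hardness in [14] is derived from their construction. Chuzhoy and Khanna [2] reduced the problem to $O(r^3\log n)$ element-connectivity instances. Using this reduction, Fukunaga, Nutov and Ravi [5] obtained degrees $O(r^3\log n)(B_v+r)$. The element-connectivity algorithm of Ene and Vakilian [4] improves this to $O(r^3\log n)B_v$, which is the best published bound that we know. These algorithms also approximate the cost within $O(r^3\log n)$. Ours gives no guarantee on cost.

A small loss in connectivity is known to help for edge connectivity, both for spanning subgraphs [8] and online [7]. For vertex connectivity, Nutov and Cohen [16] record the trade-offs that follow from scaling the LP. However, running a known algorithm on the requirements $(1-\varepsilon)r_{st}$ leaves a factor polynomial in $r$.

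### 1.2 New results

An instance consists of a simple undirected graph $G=(V,E)$ on $n$ vertices, integer requirements $r_{st}\ge0$ with maximum $r\geq1$, and integer bounds $B_v\ge1$. A *demand pair* is a pair with $r_{st}>0$. We write $\kappa_H(s,t)$ for the maximum number of internally disjoint $s$–$t$ paths in $H$. The instance is *feasible* if some subgraph $H$ has $\kappa_H(s,t)\ge r_{st}$ for all $s,t$ and $\deg_H(v)\le B_v$ for all $v$. Logarithms are to base 2.

**THEOREM 1.1.** *There is a randomized polynomial time algorithm that, given a feasible instance and $\varepsilon\in(0,1]$, returns with high probability a subgraph $H$ such that $\kappa_H(s,t)>(1-\varepsilon)r_{st}$ for every demand pair, and*
$$\deg_H(v)\le O(\varepsilon^{-1}\log^2n\,\log 2r)\cdot B_v+O(r\log n)\qquad\text{for all }v.$$

Let $\Delta^*$ be the smallest maximum degree of a subgraph meeting all requirements in full. Since $\Delta^*\ge r$, taking uniform bounds gives part (a) below. Taking $\varepsilon=1/r$ gives part (b).

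**COROLLARY 1.2.** *For a feasible instance, each of the following can be found in randomized polynomial time.*

*(a) A subgraph with more than $(1-\varepsilon)r_{st}$ paths for every demand pair and maximum degree $O(\varepsilon^{-1}\log^2n\log 2r)\Delta^*$.*

*(b) A subgraph meeting all requirements in full, with degrees $O(r\log^2n\log 2r)B_v$.*

Part (b) improves the degree bound of [4] when $r\ge\log n$. The next theorem shows that part (a) needs the loss in connectivity.

**THEOREM 1.3.** *Fix $c>0$ and $\delta\in(0,1)$. Unless $NP\subseteq DTIME(n^{\mathrm{polylog}(n)})$, no polynomial time algorithm approximates $\Delta^*$ within $2^{\log^{1-\delta}n}$, even on instances with $\Delta^*\ge r^c$.*

The additive term in Theorem 1.1 is also needed, and it cannot be lowered to $r^{1-\delta}\,\mathrm{polylog}(n)$.

**THEOREM 1.4.** *Fix $\delta\in(0,1)$ and let $\alpha=2^{\log^{1-\delta}n}$. Unless $NP\subseteq DTIME(n^{\mathrm{polylog}(n)})$, no polynomial time algorithm, given a feasible instance with $B_v\ge r^{1-\delta}$ for all $v$, finds a subgraph with $\kappa_H(s,t)\ge r_{st}/\alpha$ for all $s,t$ and $\deg_H(v)\le\alpha B_v$ for all $v$.*

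Both theorems apply to randomized algorithms if $DTIME$ is replaced by $BPTIME$. The table summarizes the achievable degree violation, for fixed $\varepsilon,\delta\in(0,1)$ and fixed $c\ge1$.

| | all paths | a $(1-\varepsilon)$ fraction of the paths |
|---|---|---|
| all $B_v\ge r^{1-\delta}$ | $2^{\log^{1-\delta}n}$ is hard | $2^{\log^{1-\delta}n}$ is hard |
| all $B_v\ge r^{c}$ | $2^{\log^{1-\delta}n}$ is hard | $O(\log^3 n)$ |

### 1.3 Techniques and Overview

We round the natural LP by sampling and a union bound over cuts, in the spirit of Karger [10]. There are two obstacles. Independent sampling destroys long paths of small fractional value. Also, removing $\rho$ vertices can leave exponentially many cuts, while sampling only gives failure probability $2^{-\rho\,\mathrm{polylog}(n)}$ for each.

To overcome them we borrow from data structures for vertex failures. Duan and Pettie [3] introduced hierarchies of logarithmic depth whose parts are spanned by low degree trees. Parter, Petruschka and Pettie [17] treat the unaffected parts of such a hierarchy as shortcuts, and merge parts with many neighbors into their ancestors. We use both ideas. For our purposes the heavy paths [19] of a depth-first search tree suffice as a hierarchy. Kosinas [12] also uses depth-first search to handle vertex failures.

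We buy the heavy paths and attach each subtree with a large fractional neighborhood to $r$ of its neighbors. After that, only $2^{O(\rho\log n)}$ cuts matter for any $\rho$ failures. The main new ingredient is a sampling rule for the remaining subtrees (Lemma 2.3). Such a subtree connects $O(r)$ of its neighbors in expectation, and chooses each with probability close to its scaled LP value. Nevertheless, it crosses every cut at a rate proportional to its fractional contribution, whichever $r-1$ neighbors fail. Degree outside the subtree is charged to the LP, and degree inside it to the additive term.

Section 2 proves Theorem 1.1, and Section 3 proves the hardness results.

## 2. VERTEX-CONNECTIVITY NETWORK DESIGN WITH DEGREE CONSTRAINTS

We first subdivide every edge by a new vertex with bound 2, and at the end keep an edge if both of its halves were chosen. This preserves feasibility and connectivity, and changes $\log n$ by a constant factor. So we may assume that no demand pair is adjacent.

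For disjoint $S,T\subseteq V$, let $x(S,T)$ be the total value of the edges between $S$ and $T$. Let $x(v)$ be the total value of the edges at $v$. We use the following relaxation.

$$
\text{(LP)}\qquad
\begin{array}{ll}
x(S,T)\ge r_{st}-|Z| & \text{for every partition }(S,Z,T)\text{ of }V,\ s\in S,\ t\in T,\\
x(v)\le B_v & \text{for all }v\in V,\\
0\le x_e\le1 & \text{for all }e\in E.
\end{array}
$$

The set $Z$ may be empty. The cut constraints can be separated by maximum flow, so a solution of polynomial bit length can be found in polynomial time. Theorem 1.1 therefore follows from the next statement.

**THEOREM 2.1.** *Given a solution $x$ of (LP) and $\varepsilon\in(0,1]$, one can sample in polynomial time a subgraph $H$ with the following properties, which hold with probability at least $1-3/n$. Every demand pair has $\kappa_H(s,t)>(1-\varepsilon)r_{st}$, and every vertex has $\deg_H(v)\le O(\varepsilon^{-1}\log^2n\log2r)\,x(v)+O(r\log n)$.*

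### 2.1 The Algorithm

Delete the edges with $x_e=0$ and compute a depth-first search forest. At each non-leaf vertex, mark the edge to one child with the most descendants. The marked edges partition $V$ into paths, possibly single vertices, which we call *spines*. The *cluster* of a spine consists of its top vertex and all descendants of that vertex. Let $\Gamma(K)$ be the set of vertices outside a cluster $K$ that have a neighbor in $K$. Put
$$h=\lfloor\log n\rfloor+1,\qquad L=56h/\varepsilon .$$

**LEMMA 2.2.** *The clusters form a laminar family with the following properties.*

*(i) Every vertex lies in at most $h$ clusters.*

*(ii) If the spine of $K$ meets a cluster $K'$, then $K\subseteq K'$.*

*(iii) Every $w\in\Gamma(K)$ lies on the spine of a cluster properly containing $K$.*

PROOF. Rooted subtrees form a laminar family. Going up an unmarked edge at least doubles the size of the subtree, which gives (i).

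If $K'\subsetneq K$ contained a vertex of the spine of $K$, then the top of $K'$ would lie on that spine. It lies on a different spine, so (ii) follows from laminarity.

Every edge of $G$ joins an ancestor to a descendant. Hence each $w\in\Gamma(K)$ is a proper ancestor of the top of $K$, which gives (iii). □

We say that $K$ *links* a vertex $w\in\Gamma(K)$ when we add to $H$ an arbitrary edge $wy$ with $y\in K$, together with the tree path from $y$ to the top of $K$. Any two vertices linked by $K$ are joined in $H$ by a path whose interior lies in $K$.

For $w\in\Gamma(K)$ and $\theta>0$, define the *mass* $m_K(w)$ and the function $\nu_K$ by
$$m_K(w)=L\cdot x(\{w\},K),\qquad \nu_K(\theta)=\sum_{w\in\Gamma(K)}\min\{1,\,m_K(w)/\theta\}.$$
The function $\nu_K$ is nonincreasing and satisfies $\nu_K(\theta/2)\le2\nu_K(\theta)$. Call $K$ *wide* if $\nu_K(1)>4r$, and *narrow* otherwise.

Suppose that $K$ is narrow and $\Gamma(K)\neq\emptyset$, and let $\mu=\min_w m_K(w)>0$. A *scale* of $K$ is a number $\theta\in\{1,\frac12,\frac14,\dots\}$ with
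$$\nu_K(\theta)\le4r\qquad\text{and}\qquad\theta\ge\min\{1,\mu/2\}.$$
The scales form a sequence $1,\frac12,\dots,\theta^*$ of polynomial length. A vertex $w\in\Gamma(K)$ is *eligible* at scale $\theta$ if $\theta\le16r\max\{m_K(w),\theta^*\}$. A cluster with $\Gamma(K)=\emptyset$ has no scales.

The algorithm is given in Figure 1.

> 1. Let $H$ be the union of the spines.
> 2. Each wide cluster $K$ links a random set of exactly $r$ vertices of $\Gamma(K)$. This set contains $w$ with probability $r\min\{1,m_K(w)\}/\nu_K(1)$.
> 3. Add each edge $e$ to $H$ with probability $\min\{1,Lx_e\}$.
> 4. For each narrow cluster $K$, *activate* each scale $\theta$ with probability $\theta$. If $\theta$ is activated, $K$ links each vertex $w$ eligible at $\theta$ independently with probability $\min\{1,m_K(w)/\theta\}$.
> 5. Return $H$.

**Figure 1: The rounding algorithm. Different clusters, scales and edges use independent randomness.**

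The probabilities in Step 2 are at most 1 and sum to $r$. To realize them, tile $[0,r)$ with half-open intervals of these lengths. Then take the intervals containing $\xi,\xi+1,\dots,\xi+r-1$, where $\xi$ is uniform in $[0,1)$.

### 2.2 Sampling in a Narrow Cluster

**LEMMA 2.3.** *Let $K$ be narrow and write $m=m_K$.*

*(a) The expected number of times that $K$ links $w$ is at most $(7+\log r)\,m(w)$.*

*(b) Let $(N_1,N_2,Z_0)$ be a partition of $\Gamma(K)$ with $|Z_0|<r$, and let $f=\min\{m(N_1),m(N_2)\}$. With probability at least $1-e^{-f/8}$, the cluster $K$ links both a vertex of $N_1$ and a vertex of $N_2$.*

PROOF. (a) A scale $\theta$ at which $w$ is eligible contributes $\min\{\theta,m(w)\}$. The scales $\theta\le m(w)$ contribute at most $2m(w)$ in total. The other contributing scales lie in $[M,16rM]$, where $M=\max\{m(w),\theta^*\}$. There are at most $5+\log r$ of them.

(b) We may assume $f>0$, so that $f\ge\mu$.

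We first show that the vertices ineligible at a scale $\theta$ have total mass at most $\theta/4$. If there is such a vertex, then $\theta'=\theta/(16r)$ exceeds $\theta^*$. Every ineligible vertex has mass less than $\theta'$, so their total mass is at most
$$\theta'\nu_K(\theta')\le\theta'\nu_K(\theta^*)\le4r\theta'=\theta/4.$$

We will use the inequality $1-\min\{1,a\}\le e^{-a}$. If $\theta\le f$ is a scale, then each $N_i$ has eligible mass at least $3f/4$. Given that $\theta$ is activated, each $N_i$ is therefore missed at this scale with probability at most $e^{-3f/(4\theta)}$, and these two events are independent.

*Case 1: $f\ge1$.* The scale 1 is always activated. Put $y=e^{-3f/4}<\frac12$. The failure probability is at most $y(2-y)$. The function $y^{2/3}(2-y)$ is increasing on $[0,\frac12]$ and is less than 1 at $\frac12$. Hence $y(2-y)\le y^{1/3}=e^{-f/4}$.

In the remaining cases $f<1$. Let $\theta$ be the power of two in $(f/2,f]$, and note that $\theta>\mu/2$. It suffices to show success probability at least $f/8$, since $f/8\ge1-e^{-f/8}$.

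*Case 2: $\theta$ is a scale.* This scale succeeds with probability at least $\theta(1-e^{-3/4})^2\ge f/8$.

*Case 3: $\theta$ is not a scale.* Then $\theta^*\ge2\theta>f$. The number $\theta^*/2$ is not a scale although it exceeds $\mu/2$. Hence $\nu_K(\theta^*/2)>4r$, and so $\nu_K(\theta^*)>2r$. The set $Z_0$ contributes at most $r-1$ to $\nu_K(\theta^*)$, so one of the two sides, say $N_1$, contributes at least 1.

All vertices are eligible at $\theta^*$. Given that $\theta^*$ is activated, $N_1$ is hit with probability at least $1-1/e$. Independently, $N_2$ is hit with probability at least $1-e^{-f/\theta^*}\ge(1-1/e)f/\theta^*$. The success probability is at least $(1-1/e)^2f\ge f/8$. □

### 2.3 Proof of Theorem 2.1

We bound the degrees first and the connectivity second.

**LEMMA 2.4.** *With probability at least $1-2/n$, every vertex has $\deg_H(v)\le O(Lh\log2r)\,x(v)+O(rh)$.*

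PROOF. Let $X_v$ be the number of edges at $v$ chosen in Step 3, plus the number of times that $v$ is linked. Let $Y_v$ be the number of links made by clusters containing $v$. Each link adds one path, so
$$\deg_H(v)\le2+X_v+2Y_v .$$

By Lemma 2.2(i), each edge at $v$ enters at most $h$ clusters, so $\sum_Km_K(v)\le Lh\,x(v)$. A wide cluster $K$ links $v$ with probability at most $m_K(v)$. Together with Lemma 2.3(a), this gives
$$\mathbb E X_v\le L\bigl(1+h(7+\log r)\bigr)x(v).$$
The variable $X_v$ is a sum of independent indicators. By the Chernoff bound, $X_v\le6\,\mathbb EX_v+2\log n$ except with probability $n^{-2}$.

Wide clusters contribute at most $rh$ to $Y_v$. Let $Y'$ be the contribution of the narrow ones. Given that a scale is activated, the number $Q$ of links made at that scale is a sum of independent indicators with mean at most $4r$. Hence
$$\mathbb E\,e^{Q/(8r)}\le\exp\bigl(4r(e^{1/(8r)}-1)\bigr)\le e.$$
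The scales of one cluster sum to at most 2. Taking the product over the narrow clusters containing $v$, we get
$$\mathbb E\,e^{Y'/(8r)}\le\prod_{K}\prod_\theta\bigl(1+(e-1)\theta\bigr)\le e^{4h}.$$
By Markov's inequality, $Y'\le8r(4h+2\ln n)$ except with probability $n^{-2}$. A union bound over $v$ completes the proof. □

**LEMMA 2.5.** *Let $s,t$ be a demand pair with $r_{st}=\rho$, and let $Z\subseteq V\setminus\{s,t\}$ have size at most $(1-\varepsilon)\rho$. Then $Z$ separates $s$ from $t$ in $H$ with probability at most $2^{-4\rho h}$.*

PROOF. Note that $|Z|\le\rho-1<r$. Fix the outcome $H_0$ of Steps 1 and 2. We use only the randomness of Steps 3 and 4.

Call a cluster *touched* if it meets $Z\cup\{s,t\}$. At most $(\rho+1)h\le2\rho h$ clusters are touched. A *relay* is a cluster that is maximal among those that are narrow and untouched. The relays are pairwise disjoint. Let $W$ be the set of vertices that lie neither in $Z$ nor in a relay. Then $s,t\in W$.

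Parts (ii) and (iii) of Lemma 2.2 imply the following, for every cluster $K$:
$$\text{if a vertex of }\Gamma(K)\text{ lies in a relay, then that relay properly contains }K.\tag{1}$$
In particular, $\Gamma(K)\subseteq W\cup Z$ for every relay $K$.

**CLAIM 2.6.** *The set $W$ meets at most $3\rho h$ components of $H_0-Z$.*

Deleting $Z$ breaks the spines of the touched clusters into at most $2\rho h+|Z|\le3\rho h$ paths. We show that every $v\in W$ is connected to one of these paths in $H_0-Z$.

Suppose that $v$ lies on the spine of an untouched cluster $K$. Since $v$ is in no relay, $K$ is wide. It links $r$ distinct vertices, and one of them, $w$, is not in $Z$. As $K\cap Z=\emptyset$, the vertices $v$ and $w$ are connected in $H_0-Z$. By (1), $w\in W$. By Lemma 2.2(iii), $w$ lies on the spine of a larger cluster. Repeating the argument from $w$, we eventually reach the spine of a touched cluster. This proves the claim.

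Call a partition $(W_1,W_2)$ of $W$ a *candidate* if $s\in W_1$, $t\in W_2$, and no component of $H_0-Z$ meets both parts. There are at most $2^{3\rho h}$ candidates, and they do not depend on Steps 3 and 4. A candidate *survives* if Step 3 chooses no edge between its parts and no relay links vertices in both parts.

Suppose that $Z$ separates $s$ from $t$ in $H$. Let $W_1$ consist of the vertices of $W$ reachable from $s$ in $H-Z$. Then $(W_1,W\setminus W_1)$ is a candidate, and it survives because relays avoid $Z$. So it remains to bound the probability that a fixed candidate survives.

For each relay $K$, let $f_K=L\min\{x(K,W_1),x(K,W_2)\}$. Add each relay to a part $W_i$ that maximizes $x(K,W_i)$. This gives a partition $(S,Z,T)$ of $V$ with $s\in S$ and $t\in T$. No edge joins two relays, so
$$L\,x(W_1,W_2)+\sum_Kf_K=L\,x(S,T)\ge L(\rho-|Z|)\ge L\varepsilon\rho=56\rho h .$$
By independence and Lemma 2.3(b), the candidate survives with probability at most
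$$e^{-Lx(W_1,W_2)}\prod_Ke^{-f_K/8}\le e^{-7\rho h}.$$
Summing over all candidates gives at most $2^{-4\rho h}$. □

**Proof of Theorem 2.1:** Consider a demand pair with requirement $\rho$. Its vertices are nonadjacent. By Menger's theorem, if $\kappa_H(s,t)\le(1-\varepsilon)\rho$ then some set $Z$ as in Lemma 2.5 separates them. There are at most $n^\rho\le2^{\rho h}$ such sets. So the pair fails with probability at most $2^{-3\rho h}\le n^{-3}$, and some pair fails with probability at most $1/n$. Lemma 2.4 gives the degree bound. □

**Remark 1:** The factor $1/\varepsilon$ cannot be replaced by $\mathrm{polylog}(1/\varepsilon)$. Taking $\varepsilon=1/r$ would then contradict the randomized form of Theorem 1.3.

**Remark 2:** We do not know whether the logarithmic factors are needed. Our lower bounds leave open a guarantee of $O(B_v+r)$ for each fixed $\varepsilon$.

## 3. HARDNESS UNDER A SINGLE RELAXATION

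Both reductions start from LABEL COVER. An instance is a bipartite graph $(\mathcal X,\mathcal Y,J)$ with a map $\pi_j:\mathbb Z_q\to\mathbb Z_q$ for each *constraint* $j=(X,Y)\in J$. A labeling $\varphi:\mathcal X\cup\mathcal Y\to\mathbb Z_q$ satisfies $j$ if $\pi_j(\varphi(X))=\varphi(Y)$. The *value* of the instance is the largest fraction of constraints satisfied by a labeling. Its size is $M=|J|q$.

**THEOREM 3.1 ([1, 18]).** *Fix $\eta\in(0,1)$ and let $\gamma=2^{-\log^{1-\eta}M}$. Unless $NP\subseteq DTIME(n^{\mathrm{polylog}(n)})$, no polynomial time algorithm distinguishes instances of value 1 from instances of value at most $\gamma$. This holds for regular graphs with $|\mathcal X|=|\mathcal Y|=k\ge q$.*

The theorem is usually stated for biregular graphs. To obtain the last condition, replace each vertex of $\mathcal X$ by $q|\mathcal Y|$ copies and each vertex of $\mathcal Y$ by $q|\mathcal X|$ copies, and repeat each constraint between all copies of its ends. The value is unchanged, and the polynomial growth in size is absorbed by adjusting $\eta$.

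We take $\eta=\delta/2$. Each reduction has $n=\mathrm{poly}(M)$ and a gap of $\gamma^{-\Omega(1)}$, which exceeds $2^{\log^{1-\delta}n}$ for large $M$.

We use one standard fact. Suppose that the value is at most $\gamma$, and that every vertex has a list $\Lambda(\cdot)$ of at most $D$ labels. Choosing a random label from each nonempty list shows that
$$\mathbb E_{j=(X,Y)}\,\bigl|\pi_j(\Lambda(X))\cap\Lambda(Y)\bigr|\le D^2\gamma .\tag{2}$$

### 3.1 Hardness with Large Degrees

We attach many gadgets to a few common hubs. As in [11], padding paths block unwanted routes. As in Lando and Nutov [13], edges that can be traded against a matching behave like directed edges. Every hub used by a gadget is adjacent to its source, which prevents the gadgets from helping one another.

**Proof of Theorem 1.3:** Create $2q$ hubs $u_\sigma,v_\sigma$ for $\sigma\in\mathbb Z_q$. Create $N$ gadgets, with $N/q$ of each *shift* $\tau\in\mathbb Z_q$. Inside a gadget of shift $\tau$, write $u(\sigma)=u_{\sigma+\tau}$ and $v=v_\tau$. The gadget has the private vertices
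$$s,\quad t_j,\quad a_X,\quad y_\sigma,\quad z_{Y,\sigma},\quad p_{j,\sigma},\quad g_{j,\sigma}\qquad(j\in J,\ X\in\mathcal X,\ Y\in\mathcal Y,\ \sigma\in\mathbb Z_q).$$
Its edges are as follows.

- The *label edges* are $a_Xu(\sigma)$ and $z_{Y,\sigma}v$, for all $X,Y,\sigma$.
- The source $s$ is adjacent to $v$ and to every $u(\sigma)$. Each $u(\sigma)$ is adjacent to $y_\sigma$.
- For $j=(X,Y)$, the vertex $p_{j,\sigma}$ is adjacent to $y_\sigma$, $z_{Y,\pi_j(\sigma)}$ and $g_{j,\sigma}$. The vertex $g_{j,\sigma}$ is adjacent to $s$.
- The source and the sinks $t_j$ form a clique.
- For $j=(X,Y)$, the sink $t_j$ is adjacent to $a_X$, to every $y_\sigma$, to every $g_{j,\sigma}$, and to every $p_{j',\sigma}$ with $j'\ne j$.

In each gadget, every pair $s,t_j$ has requirement $r=|J|+|J|q+q+1$. Let $N$ be the smallest multiple of $q$ that is at least $r^c$ and at least the degree of every private vertex. Then $n=\mathrm{poly}(M)$.

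*Completeness.* Let $\varphi$ satisfy every constraint. Keep all edges that are not label edges, together with the label edges $a_Xu(\varphi(X))$ and $z_{Y,\varphi(Y)}v$. For $j=(X,Y)$ we have the following $r$ internally disjoint paths.

- There are $|J|$ paths of the forms $s,t_j$ and $s,t_{j'},t_j$, where $j'\neq j$.
- There are $|J|q$ paths of the forms $s,g_{j,\sigma},t_j$ and $s,g_{j',\sigma},p_{j',\sigma},t_j$, where $j'\neq j$.
- There are $q$ paths of the forms $s,u(\varphi(X)),a_X,t_j$ and $s,u(\sigma),y_\sigma,t_j$, where $\sigma\ne\varphi(X)$.
- The last path is $s,v,z_{Y,\varphi(Y)},p_{j,\varphi(X)},y_{\varphi(X)},t_j$.

Because of the shifts, each $u_\sigma$ has degree $2N+kN/q$. Each $v_\tau$ has degree $(k+1)N/q$. Since $k\geq q$, we get $\Delta^*\le3kN/q$.

*Soundness.* Let $H$ meet all requirements. In a fixed gadget, define
$$\Lambda(X)=\{\sigma:a_Xu(\sigma)\in H\},\qquad\Lambda(Y)=\{\sigma:z_{Y,\sigma}v\in H\}.$$
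We claim that $\pi_j(\Lambda(X))\cap\Lambda(Y)\ne\emptyset$ for every $j=(X,Y)$. Suppose that this fails for $j$, and let
$$T=\{t_j,a_X\}\cup\{y_\sigma:\sigma\in\Lambda(X)\}\cup\{p_{j,\sigma}:\pi_j(\sigma)\notin\Lambda(Y)\}\cup\{z_{Y,\sigma}:\sigma\notin\Lambda(Y)\}.$$
Let $Z$ consist of the following $r-2$ vertices:

- all $t_{j'}$ and all $p_{j',\sigma}$ with $j'\ne j$;
- all $g_{j,\sigma}$;
- the hubs $u(\sigma)$ with $\sigma\in\Lambda(X)$, and the vertices $y_\sigma$ with $\sigma\notin\Lambda(X)$.

We check that $st_j$ is the only edge of $H$ that can go from $T$ to a vertex outside $T\cup Z$. All sinks and all $y_\sigma$ of the gadget lie in $T\cup Z$, and so do all neighbors of $t_j$ other than $s$. The hubs adjacent in $H$ to $a_X$, or to some $y_\sigma\in T$, lie in $Z$. If $y_\sigma\in T$, then $p_{j,\sigma}\in T$ by our supposition. Further, $p_{j,\sigma}\in T$ if and only if $z_{Y,\pi_j(\sigma)}\in T$. No $z_{Y,\sigma}\in T$ is adjacent to $v$ in $H$. Every remaining neighbor of $T$ is some $g_{j,\sigma}$ or $p_{j',\sigma}$, and lies in $Z$. Thus $\kappa_H(s,t_j)\le r-1$, a contradiction.

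The claim shows that all lists are nonempty, so each gadget has at least $2k$ label edges in $H$. Each label edge meets one of the $2q$ hubs. Therefore $\Delta^*\ge kN/q\ge r^c$, whatever the value of the instance.

Now suppose that the value is at most $\gamma$, and put $D=\gamma^{-1/2}/2$. Suppose that some gadget has at most $Dk/2$ label edges in $H$. Then at most $k/2$ of its lists are longer than $D$, and by regularity these lists are involved in at most half of the constraints. After we empty them, the left side of (2) is still at least $\frac12$, while the right side is $\frac14$. This is impossible, so every gadget has more than $Dk/2$ label edges. Hence $\Delta^*>DkN/(4q)$, and the gap is at least $D/12$. □

### 3.2 Hardness with Relaxed Connectivity

Padding no longer works when paths may be lost. Instead, we make the requirement much larger than the number of terminals, so that few paths can pass through other terminals. A large degree bound must then be shared by many variables. An expander prevents a solution from spending it on only a few of them.

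**Proof of Theorem 1.4:** Let $\alpha_0$ be the largest integer with $2^{14}(2\alpha_0)^{11}\gamma\le1$. For large $M$ we have $\alpha_0=\gamma^{-\Omega(1)}$. We prove the theorem with $\alpha_0$ in place of $\alpha$, which suffices. Put
$$\omega=2\alpha_0,\qquad D=64\omega^5,\qquad\lambda=1/(8\omega^2).$$

We use powers of the Margulis expander [9, Section 8]. For some $d=\mathrm{poly}(1/\lambda)$ and every perfect square $b$, they give an explicit $d$-regular multigraph on a set $I$ of $b$ vertices with the following property. If $(i,i')$ is uniform among its $bd$ arcs, then all real functions $f,f'$ on $I$ satisfy
$$\mathbb E[f(i)f'(i')]\le\mathbb Ef\cdot\mathbb Ef'+\lambda\sqrt{\mathbb Ef^2\cdot\mathbb Ef'^2}.\tag{3}$$
Let $b$ be the smallest square that is at least $(4\alpha_0Md)^{1/\delta}$.

Create a new pair of terminals for each triple consisting of a constraint $j$, an arc $(i,i')$, and an element $\beta\in\mathbb Z_q$. There are $P=Mbd$ pairs, and each has requirement $r=4\alpha_0P$. By the choice of $b$ we have $r\le b^{1+\delta}$, so $b\ge r^{1-\delta}$.

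Next create $rq$ disjoint trees, called *layers*, with $r$ of each shift $\tau\in\mathbb Z_q$. A layer has a center, which is adjacent to a hub $w_X$ for every $X\in\mathcal X\cup\mathcal Y$. The hub $w_X$ is adjacent to leaves $(X,i,\sigma)$ for all $i\in I$ and $\sigma\in\mathbb Z_q$.

Consider the pair $s,t$ of the triple $j=(X,Y)$, $(i,i')$, $\beta$. In every layer of shift $\tau$, join $s$ to each leaf $(X,i,\sigma)$ with $\pi_j(\sigma)=\beta+\tau$, and join $t$ to the leaf $(Y,i',\beta+\tau)$.

Give the hubs the bound $b+1$ and all other vertices the bound $n$. All bounds are at least $r^{1-\delta}$, and $n=\mathrm{poly}(M)$.

*Completeness.* Let $\varphi$ satisfy every constraint. Delete the edges between $w_X$ and the leaves $(X,i,\sigma)$ with $\sigma\ne\varphi(X)$. Every hub now has degree $b+1$. The pair above has a path through each of the $r$ layers of shift $\varphi(Y)-\beta$. So the instance is feasible.

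*Soundness.* Suppose that the value is at most $\gamma$. Suppose also that $H$ gives every pair at least $r/\alpha_0=4P$ paths, and that every hub has degree at most $\alpha_0(b+1)\le\omega b$.

Fewer than $2P$ of a pair's paths contain another terminal. So at least $2P=r/\omega$ of them have their interior in a single layer. Each of these passes through the center of its layer, so they lie in distinct layers. We say that those layers *serve* the pair. By averaging over the $rq$ layers, some layer serves at least $P/(\omega q)=|J|bd/\omega$ pairs.

Fix this layer, and let $\tau$ be its shift. Let $\Lambda(X,i)$ be the set of $\sigma$ such that $(X,i,\sigma)$ is adjacent to $w_X$ in $H$. The layer can serve the pair of $j,(i,i'),\beta$ only if $\beta+\tau\in\pi_j(\Lambda(X,i))\cap\Lambda(Y,i')$. Hence
$$A:=\mathbb E_{j,(i,i')}\,\bigl|\pi_j(\Lambda(X,i))\cap\Lambda(Y,i')\bigr|\ge1/\omega.\tag{4}$$
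The degree bound gives $\mathbb E_i|\Lambda(X,i)|\le\omega$ for every $X\in\mathcal X\cup\mathcal Y$.

We now bound $A$ from above. First consider the terms in which both lists have size at most $D$. For each fixed arc, empty the longer lists and apply (2). This shows that these terms contribute at most $D^2\gamma\le1/(4\omega)$.

Next consider the terms with $|\Lambda(X,i)|>D$, and fix $j=(X,Y)$. Let $f(i)=|\Lambda(X,i)|^{1/2}$ if $|\Lambda(X,i)|>D$, and let $f(i)=0$ otherwise. Let $f'(i')=|\Lambda(Y,i')|^{1/2}$. The intersection in (4) is no larger than either list, so each such term is at most $f(i)f'(i')$. We have
$$\mathbb Ef\le\omega/\sqrt D,\qquad\mathbb Ef'\le\sqrt\omega,\qquad\mathbb Ef^2\le\omega,\qquad\mathbb Ef'^2\le\omega.$$
By (3), these terms contribute at most $\omega^{3/2}/\sqrt D+\lambda\omega=1/(4\omega)$.

The same bound holds for the terms with $|\Lambda(Y,i')|>D$. Altogether $A\le3/(4\omega)$, contradicting (4). An algorithm as in the theorem would therefore distinguish the two cases of Theorem 3.1, since its output can be checked in polynomial time. □
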